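# "Keep what you reject": Optimal menus for a learning human in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm presents $k$ of $N$ bandit arms, and a human who is also learning decides which one to pull. A myopic human can force linear regret, which leaves open how well any algorithm can do. We answer this question by competing with a clairvoyant designer who knows the human, the means and every future reward. For a myopic human and Gaussian rewards, the optimal regret is $\rho_kT\pm\tilde O(\sqrt{NT})$, with an explicit constant $\rho_k$. It is attained by an algorithm that always keeps the rejected arms on the menu. A second version needs no knowledge of the human's objective or private experience. It comes within $\tilde O(N^{1/3}T^{2/3})$ of the clairvoyant for a broad class of humans, including optimists and pessimists. Both rates are tight up to logarithms when $k$ is at most a small constant fraction of $N$. Not knowing one number, the human's exploration coefficient, is already enough to force the exponent $2/3$.

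## 1 Introduction

The following situation illustrates our question.

> Each day, an app suggests two places for lunch, and Bob goes to the one he has enjoyed more so far. The best place in town is a noodle bar, but his only meal there was poor. Listing it beside his current favorite achieves nothing. The app could instead list it beside a mediocre diner. Bob will choose the diner, and if enough meals there disappoint him, he will give the noodle bar another chance. That may take a week or a year, or it may never happen. How long should the app persist? Does it need to know how Bob thinks?

This is the model of *"I pick you choose": Joint human-algorithm decision making in multi-armed bandits*, which we cite as [IPYC]. That paper fixes the algorithm to be UCB and describes the resulting regret. It shows that a myopic human can cause linear regret. It then asks whether a different algorithm could do better across a range of human behaviors, how performance depends on $k$, and what happens if the human has data of her own.

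When linear regret is unavoidable, comparison with the best arm does not tell us whether an algorithm is well designed. We therefore compare with the best sequence of menus in hindsight, taking into account that other menus would have taught the human other things. This is a demanding benchmark. A clairvoyant designer knows which neglected arm is good, which bad arm can be driven below it, and how long that will take. We show that an ordinary learner can nevertheless match this designer up to a sublinear term, and we determine that term. For Gaussian rewards, the worst-case shortfalls are as follows.

| Human | Algorithm | Shortfall from the clairvoyant |
|---|---|---|
| Myopic | Top-$k$ UCB, as in [IPYC] | $\Omega(T/\ln T)$ |
| Myopic | Best possible | $\tilde\Theta(\sqrt{NT})$ |
| Unknown, in the class of Section 3.2 | Best possible | $\tilde\Theta(N^{1/3}T^{2/3})$ |

The upper bounds hold for every $k$. The matching lower bounds hold for $2\le k\le cN$.

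Section 2 reviews earlier work, and Section 3 gives the model and our algorithms. Section 4 proves the bounds in the table. Section 5 studies analytically the two features that [IPYC] varies in simulations, the menu size and the reward distribution. Section 6 lists what remains open.

## 2 Related work

### Multi-armed bandits

Banihashem et al. (2023) prove that agents whose scores lie in narrow confidence intervals can fail to learn. Bayati et al. (2020) analyze the greedy algorithm through boundary crossings of empirical means. Zhou et al. (2026) express its linear regret on Bernoulli arms through the lowest score each arm ever reaches. We borrow this use of running minima, which also appears in Weber's (1992) proof of the Gittins index theorem. These works concern an unaided learner, the case $k=N$, where there is no menu to design.

Our benchmark is a form of policy regret, which cannot be sublinear against general adaptive environments (Arora et al., 2012). For menus offered to agents with adaptive preferences, Agarwal and Brown (2022) show that even the best fixed distribution over menus is out of reach in general. They obtain $\tilde O(T^{3/4})$ regret against a restricted benchmark. Our humans have a different structure, which lets us compete with all menu sequences.

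Baek et al. (2026) find optimal assortments for exploring new products under logit choice, mainly when one purchase reveals a product's quality. Bengs and Hüllermeier (2020) observe that poor arms are useful decoys for a chooser with fixed preferences. Two ingredients of our algorithms are familiar from elsewhere. Retaining the unchosen items resembles replacement selection in sorting (Knuth, 1998). Running UCB on the available arms is the sleeping bandit rule of Kleinberg et al. (2010).

### Human-algorithm collaboration

The closest work is [IPYC]. For a myopic human, it gives an upper bound with a linear term and an example with linear regret, but it does not identify the optimal slope. Chan et al. (2019) assist a learning human but may overrule her, and Immorlica et al. (2018) steer myopic agents by withholding data. We allow neither. Donahue et al. (2024) study when a one-shot shortlist achieves complementarity, meaning that the pair outperforms both of its members (Bansal et al., 2021).

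## 3 Model and assumptions

### 3.1 Model

There are $N$ arms with unknown means $1\ge\mu_0\ge\dots\ge\mu_{N-1}\ge0$, and $\Delta_i=\mu_0-\mu_i$. The $n$th pull of arm $i$ returns $X_{i,n}$. All entries of this *reward table* are independent. Except in Section 5.2, $X_{i,n}\sim\mathcal N(\mu_i,1)$. We write $\hat\mu_i(n)$ for the average of the first $n$ rewards of arm $i$.

Each arm is pulled once at the start. In each of the next $T$ rounds, the algorithm presents exactly $k$ distinct arms, the human pulls one arm $I_t$ among them, and both see the reward. The *count* $n_i$ is the number of pulls of arm $i$ so far, including the first. We assume $2\le k\le N\le T$ and $T\ge3$, and we set $q=k-1$.

The value of a run is $V=\sum_{t=1}^T\mu_{I_t}$. Let $\mathrm{OPT}$ be the largest value of any sequence of menus, given the human and all realized data. We study
$$\text{regret}=T\mu_0-\mathbb E[V],\qquad \text{excess regret}=\mathbb E[\mathrm{OPT}-V].$$
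Note that $\mathrm{OPT}\ge V$ on every run.

The letters $c,C$ denote positive absolute constants that may change from line to line. Put $A=\sqrt{8\ln T}$. For each arm, with probability at least $1-T^{-2}$,
$$|\hat\mu_i(n)-\mu_i|\le A/\sqrt{\min(n,T)}\quad\text{for all }n\ge1.\tag{1}$$
This follows from Chernoff bounds for $n<T$, and from Doob's inequality for the reverse martingale $\hat\mu_i(n)$ for $n\ge T$. It requires only that rewards be 1-sub-Gaussian.

### 3.2 Algorithm and human behavior

**The human.** She may hold a fixed number $h_i\ge0$ of private, independent samples of arm $i$. At count $n$ she gives the arm a *score* $s_i(n)$, which is a function of these samples and of $X_{i,1},\dots,X_{i,n}$. The function may depend on $i$, $n$ and $T$. She pulls the presented arm with the highest score. Every comparison between scores of different arms breaks ties by one fixed priority order.

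For $B\ge A$, we call her **$B$-regular** if:

- **(H1)** Adding a constant to all $h_i+n$ observations adds the same constant to $s_i(n)$.
- **(H2)** For each arm, with probability at least $1-T^{-2}$, we have $|s_i(n)-\mu_i|\le B/\sqrt{\min(h_i+n,T)}$ for all $n$.

The **myopic** human has $h_i=0$ and $s_i(n)=\hat\mu_i(n)$. She is $A$-regular, and she is exactly the human with $\alpha_h=0$ in [IPYC]. The **$\alpha$-human** uses
$$s_i(n)=\hat\mu_i(n)+\alpha\sqrt{\ln T/n}$$
and is $(A+|\alpha|\sqrt{\ln T})$-regular for any real $\alpha$. This is the rule of [IPYC] with $\ln T$ in place of $\ln t$. Proposition 2 shows that our guarantee would be false without this change. The class also allows arm-dependent coefficients, pooled private data, and medians in place of means.

Scores with $n>T$ never affect play. For the myopic human we keep them as defined. For the others we set them equal to $s_i(T)$.

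Let $G_i$ be the event that arm $i$ satisfies the bounds in (1) and (H2), and let $G=\bigcap_iG_i$. Then $P(G_i^c)\le2T^{-2}$ and $P(G^c)\le2/T$.

**The algorithms.** We maintain a set $D$ of $q$ *decoys* and write $d$ for their highest current score. To *offer* an arm $j\notin D$ is to present $D\cup\{j\}$. The $q$ arms that the human rejects become the new $D$.

Each arm outside $D$ is either *settled* or *unsettled*. In every round:

1. If some arm outside $D$ is unsettled, offer any such arm. We call this round a *probe*.
2. Otherwise, offer the arm $j\notin D$ that maximizes $\hat\mu_j(n_j)+A/\sqrt{n_j}$.

There are two versions, each with a depth parameter $m$.

- **Blind$(m)$** starts from any $D$. Arm $j$ is unsettled if $n_j\le m$. This version never needs to know a score.
- **Informed$(m)$** is for the myopic human, whose scores can be computed. It starts with the $q$ lowest-scoring arms as decoys. Arm $j$ is unsettled if $n_j\le m$ and $\hat\mu_j(n_j)-2A/\sqrt{n_j}\le d$. We allow $m=\infty$.

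## 4 Theoretical analysis

### 4.1 What menus can achieve

Define
$$L_i(m)=\min_{n\le m}s_i(n),\qquad L_i=L_i(\infty).$$
We call $L_i$ the *floor* of arm $i$. It is attained almost surely. For the myopic human, this is because $\hat\mu_i(n)$ falls below $\mu_i$ at some time and converges to $\mu_i$.

The $q$ arms with the lowest floors are *locked*, and the others are *free*. Equivalently, arm $i$ is free if $L_i>\theta_i$, where $\theta_i$ is the $q$th lowest floor among the other arms. Let $a$ be the free arm with the smallest label, and hence the best mean. These objects depend on the data and the human, but not on the algorithm.

First we show that no designer can do much better than pulling $a$ in every round.

**Lemma 1.** *On $G$, $\mathrm{OPT}\le T\mu_a+2B\sqrt{qT}$. If every two means differ by at least $\gamma$, then also $\mathrm{OPT}\le T\mu_a+4qB^2/\gamma$.*

*Proof.* Fix any menu sequence, and suppose it pulls an arm $i$ with $\mu_i>\mu_a$ in $x_i\ge1$ rounds. This arm is locked. Let $n$ be a count at which it attains its floor. Pulling it at count $n$ would require $q$ other arms with scores below $L_i$. Their floors would also be below $L_i$, which is impossible. So $x_i\le\min(n,T)$, and
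$$\mu_i-B/\sqrt{x_i}\le L_i\le L_a\le s_a(T)\le\mu_a+B/\sqrt T.$$
Thus $\mu_i-\mu_a\le2B/\sqrt{x_i}$. The gain $x_i(\mu_i-\mu_a)$ is therefore at most $2B\sqrt{x_i}$, and also at most $4B^2/(\mu_i-\mu_a)$. Sum over the at most $q$ such arms, using $\sum_ix_i\le T$. ∎

Next we record why it helps to keep the rejected arms.

**Lemma 2.** *Under either algorithm:*

*(a) $d$ never increases.*

*(b) At all times, $s_j(n)>d$ for every arm $j$ and every $1\le n<n_j$.*

*(c) No arm is offered twice at the same count.*

*(d) The sum over rounds of the offered arm's mean is at most $V+q$.*

*Proof.* The new decoys are the $q$ lowest-scoring arms of a menu that contains the old decoys, and their scores do not change. So the new $d$ is at most the old $d$, and it is below the score at which the chosen arm was pulled. This gives (a) and (b).

An offered arm is either pulled or becomes a decoy, and it leaves $D$ only by being pulled. This gives (c).

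In each round, $\sum_{j\in D}\mu_j$ changes by the offered mean minus the pulled mean. This sum stays in $[0,q]$, which gives (d). ∎

Probing to a finite depth can leave $a$ among the decoys if its floor is only just above $\theta_a$. The next lemma shows that such near ties cost little. The idea is that an arm with mean $g$ above the threshold can come near it only within its first $O(B^2/g^2)$ observations. Its score then has noise of order at least $g/B$, so the chance of a near tie scales like $1/g$. This cancels the loss $g$.

**Lemma 3.** *Let $1\le m\le T$ and $\epsilon=2B/\sqrt m$. For a $B$-regular human, the variable*
$$Z=\min\{1,(\mu_a-\theta_a)_+\}\cdot\mathbb 1\{L_a\le\theta_a+\epsilon\}\cdot\mathbb 1_G$$
*satisfies $\mathbb E[Z]\le CAB\epsilon$.*

*Proof.* Let $E_i$ be the event that arms $0,\dots,i-1$ all have floors among the $q$ lowest of the arms other than $i$. Then
$$\{a=i\}=E_i\cap\{L_i>\theta_i\}.$$
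Both $E_i$ and $\theta_i$ are determined by the other arms. Condition on those arms, write $P_i$ and $\mathbb E_i$ for the conditional law and expectation, and set $g=\mu_i-\theta_i$. We claim that
$$\mathbb E_i\big[Z\,\mathbb 1\{a=i\}\big]\le2B(A+1)\epsilon\,\big(\mathbb 1_{E_i}P_i(L_i>\theta_i)+2T^{-2}\big)+T^{-4}.\tag{2}$$
This is immediate outside $E_i$, and also when $g\le2\epsilon$. So assume $E_i$ and $g>2\epsilon$.

Put $n_0=\lfloor4B^2/g^2\rfloor-h_i$. Since $T\ge m>4B^2/g^2$, on $G_i$ every count $n>n_0$ has
$$s_i(n)>\mu_i-g/2>\theta_i+\epsilon.$$
If $n_0<1$, the left side of (2) is zero. Otherwise let $M=L_i(n_0)$. On $G_i$:

- $\theta_i<L_i\le\theta_i+\epsilon$ implies $\theta_i<M\le\theta_i+\epsilon$;
- $M>\theta_i$ implies $L_i>\theta_i$.

The variable $M$ depends on $r=h_i+n_0$ Gaussian observations, where $\sqrt r\le2B/g$. Let $\bar X$ be their average. By (H1), $M-\bar X$ is a function of their deviations from $\bar X$. It is therefore independent of $\bar X\sim\mathcal N(\mu_i,1/r)$.

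The hazard rate of a standard normal $\xi$ is at most $A+1$ on $(-\infty,A]$. Hence, for all real $u$ and all $w>0$,
$$P(u<\xi\le u+w)\le(A+1)\,w\,P(\xi>u)+e^{-A^2/2}.$$
Apply this conditionally on $M-\bar X$, with $w=\epsilon\sqrt r$, to get
$$P_i(\theta_i<M\le\theta_i+\epsilon)\le\frac{2B(A+1)\epsilon}{g}\,P_i(M>\theta_i)+T^{-4}.$$
Now multiply by $\min(1,g)$ and use $P_i(M>\theta_i)\le P_i(L_i>\theta_i)+2T^{-2}$. This proves (2).

Finally, take expectations in (2) and sum over $i$. The terms $\mathbb E[\mathbb 1_{E_i}P_i(L_i>\theta_i)]=P(a=i)$ sum to one. The remaining terms are absorbed because $N\le T$ and $\epsilon\ge T^{-1/2}$. ∎

We can now analyze both algorithms together. Let $Q$ be the number of probes.

**Lemma 4.** *Run Blind$(m)$ with a $B$-regular human, or Informed$(m)$ with the myopic human and $B=A$. If $m\le T$, then*
$$\mathbb E[T\mu_a-V]\le\mathbb E[Q\mathbb 1_G]+4A\sqrt{NT}+k+1+CAB^2T/\sqrt m.$$
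*For Informed$(\infty)$ the bound holds without its last term, and on $G$ we have $a\notin D$ in every round that is not a probe.*

*Proof.* The event $G^c$ contributes at most 2, so we work on $G$. By Lemma 2(d), we may count offered arms in place of pulled arms, at a cost of $q$. Each probe loses at most 1 relative to $\mu_a$.

In any other round, all arms outside $D$ are settled. We claim that
$$L_j(m)>d\quad\text{for every }j\notin D.\tag{3}$$
If $n_j>m$, this is Lemma 2(b). Otherwise the algorithm is Informed. Lemma 2(b) then covers the counts $n<n_j$, and for $n\ge n_j$,
$$\hat\mu_j(n)\ge\mu_j-A/\sqrt{n_j}\ge\hat\mu_j(n_j)-2A/\sqrt{n_j}>d.$$
This proves (3). Let $i$ be the arm offered in the round.

*Case 1: $a\notin D$.* The UCB rule gives $\mu_a-\mu_i\le2A/\sqrt{n_i}$. By Lemma 2(c) and Cauchy–Schwarz, these losses total at most $4A\sqrt{NT}$.

*Case 2: $a\in D$.* There are $q$ locked arms and only $q-1$ other places in $D$. So some locked arm $j$ is outside $D$, and (3) gives
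$$L_j\le\theta_a<L_a\le d<L_j(m).$$
For $m=\infty$ this is a contradiction.

For $m\le T$, let $\epsilon=2B/\sqrt m$. By (H2), all scores of arm $j$ at counts $n\ge m$ lie within $\epsilon/2$ of $\mu_j$. Thus $L_j(m)\le L_j+\epsilon$, and so $L_a\le\theta_a+\epsilon$. Applying (3) to the offered arm gives
$$\mu_i+\epsilon/2\ge s_i(m)\ge L_i(m)>d\ge\theta_a.$$
Hence $\mu_a-\mu_i\le Z+\epsilon/2$. By Lemma 3, these rounds lose at most $CAB\epsilon T$ in expectation. ∎

### 4.2 A myopic human

We need two facts about random walks. The proof is in the Appendix.

**Lemma 5.** *Suppose arm $i$ has 1-sub-Gaussian rewards with variance at least $v>0$. For the myopic human,*
$$P(L_i>x)=\exp\Big(-\sum_{n\ge1}\frac{P(\hat\mu_i(n)\le x)}{n}\Big).\tag{4}$$
*Moreover, there is a constant $C_v$, depending only on $v$, such that for all $\delta>0$ and $n\ge1$,*
$$P\big(\hat\mu_i(r)\ge\mu_i-\delta\text{ for all }r\le n\big)\le C_v(\delta+n^{-1/2}).$$

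For Gaussian rewards, the numerator in (4) is $\Phi((x-\mu_i)\sqrt n)$. Define
$$\rho_k=\mathbb E[\Delta_a].$$
In words: draw independent floors from (4), delete the $k-1$ arms with the lowest floors, and take the expected gap of the best arm left. This constant does not depend on $T$.

**Theorem 1.** *Suppose the human is myopic.*

*(a) Every way of choosing menus, even a clairvoyant one, has regret at least $\rho_kT-C\sqrt{kT\ln T}$.*

*(b) Informed$(\lceil T/N\rceil)$ has regret at most $\rho_kT+C\sqrt{NT}\,(\ln T)^{3/2}$. Its excess regret is at most $C\sqrt{NT}\,(\ln T)^{3/2}$.*

*(c) If every two means differ by at least $\gamma$, the error terms in (a) and (b) can be replaced by $CN^2\gamma^{-3}(\ln T)^4$, using Informed$(\infty)$ in (b).*

*Proof.* Part (a) follows by taking expectations in Lemma 1.

For (b), we count probes. Suppose that $G$ holds and arm $j$ is probed at count $n\ge2$. Since it is unsettled,
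$$d\ge\hat\mu_j(n)-2A/\sqrt n\ge\mu_j-3A/\sqrt n.\tag{5}$$
By Lemma 2(b), the following event must then hold:
$$F_{j,n}=\{\hat\mu_j(r)\ge\mu_j-3A/\sqrt n\text{ for all }r<n\}.$$
This event depends only on the rewards of arm $j$, and Lemma 5 gives $P(F_{j,n})\le CA/\sqrt n$. Each pair $(j,n)$ is probed at most once, so $\mathbb E[Q\mathbb 1_G]\le CNA\sqrt m$. With $m=\lceil T/N\rceil$, Lemma 4 gives $\mathbb E[T\mu_a-V]\le CA^3\sqrt{NT}$. This is the regret bound, and Lemma 1 turns it into the excess regret bound.

For (c), the lower bound is the second part of Lemma 1. For the upper bound, we work on $G$ and count offered arms as in Lemma 4. Only its Case 1 occurs. An offer in that case has positive loss only if $n_i\le4A^2/\gamma^2$, so these offers lose at most $8NA^2/\gamma$ in total. There are also at most $36NA^2/\gamma^2$ probes at counts below $36A^2/\gamma^2$.

Consider a probe of arm $j$ at a count $n\ge36A^2/\gamma^2$. By (5) and $d\le\hat\mu_j(n-1)$,
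$$|d-\mu_j|\le3A/\sqrt n\le\gamma/2.$$
Now $d=\hat\mu_i(r)$ for some $i\ne j$ and $r\le T$. Since $|d-\mu_i|\ge\gamma/2$, the bound (1) forces $r\le4A^2/\gamma^2$. So some $i\ne j$ and $r\le4A^2/\gamma^2$ satisfy $|\hat\mu_i(r)-\mu_j|\le3A/\sqrt n$.

The density of $\hat\mu_i(r)$ is at most $\sqrt r$, so this last event has probability at most $CNA^4\gamma^{-3}/\sqrt n$. It is independent of $F_{j,n}$. The probability that $G$ holds and $(j,n)$ is probed is therefore at most $CNA^5\gamma^{-3}/n$. Summing over $j$ and $n\le T$ completes the proof. ∎

The rate in (b) is optimal up to logarithms, and the algorithm of [IPYC] is far from it. The proof is in the Appendix.

**Proposition 1.** *Suppose the human is myopic.*

*(a) If $N\ge Ck$, every algorithm has excess regret at least $c\sqrt{NT}$ on some instance.*

*(b) Let $N=3$ and $k=2$, with means $(1,\frac12,0)$. For any fixed $\alpha'\ge0$, presenting the two arms with the highest $\hat\mu_i(n_i)+\alpha'\sqrt{\ln t/n_i}$ has excess regret $\Omega(T/\ln T)$.*

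### 4.3 An unknown human

Informed stops probing an arm once it can see that the arm will stay above the decoys. Without access to the scores this shortcut is lost, but one algorithm still works for the whole class.

**Theorem 2.** *For every $B$-regular human, Blind$(\lceil(T/N)^{2/3}\rceil)$ has excess regret at most*
$$CB^2\sqrt{\ln T}\;N^{1/3}T^{2/3}.$$
*The algorithm uses no knowledge of $B$, the score functions, or the private data.*

*Proof.* Lemma 2(c) gives $Q\le Nm$. By Lemmas 1 and 4, the excess regret is at most
$$Nm+CAB^2T/\sqrt m+4A\sqrt{NT}+2B\sqrt{qT}+k+3.$$
Substitute the value of $m$ and use $k\le\sqrt{NT}\le N^{1/3}T^{2/3}$. ∎

One might hope to recover a $\sqrt T$ rate by inferring the human's rule from her choices. The next theorem rules this out.

**Theorem 3.** *Let $T$ exceed an absolute constant. The following hold for every algorithm, even one that is told the means and the entire reward table.*

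*(a) If $2\le k<N$, there are an instance and a $3A$-regular human for which the excess regret is at least $c(N-k)^{1/3}T^{2/3}$.*

*(b) If $N=3$, $k=2$ and the means are $(1,\frac12,0)$, there is an $\alpha\in[0,1]$ for which the excess regret with the $\alpha$-human is at least $T^{2/3}/(\ln T)^C$.*

In (b), the clairvoyant's only advantage is that it knows $\alpha$.

Both parts use the same argument. Take $\mu_0=1$, $\mu_1=\frac12$ and all other means zero, and call $K$ of the zero-mean arms *keys*. Fix the reward table and an integer $1\le m\le T/16$. Fix also a reference choice rule under which arm 0 is never pulled, and under which suitable menus have arm 1 pulled in every round.

Call a human *closed* if she always follows the reference rule. For a key $j$, call her *$j$-open* if she follows it while $n_j\le m$ and she has $\mathrm{OPT}\ge T-2m$.

**Lemma 6.** *Suppose a random human is closed with probability at least $1/4$, and $j$-open with probability at least $p/K$ for each key $j$. Then every algorithm has $\mathbb E[\mathrm{OPT}-V]\ge\min(mK,pT)/16$.*

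*Proof.* Condition on the algorithm's randomness and run it against the reference rule. Let $J$ be the set of keys pulled at least $m$ times in the first $\lceil T/2\rceil$ rounds.

If $|J|\ge K/2$, every closed human has $\mathrm{OPT}\ge T/2$ and $V\le T/2-mK/4$.

If $|J|<K/2$, then with probability at least $p/2$ the human is $j$-open for some $j\notin J$. Her first $\lceil T/2\rceil$ rounds agree with the reference run, so $V\le3T/4$. On the other hand, $\mathrm{OPT}\ge7T/8$. ∎

*Proof of Theorem 3.* In each part we draw the human independently of the table. We apply Lemma 6 on a suitable event of tables and use $\mathrm{OPT}\ge V$ elsewhere. Some fixed human then does at least as badly as the average.

**(a)** Use $K=N-k$ keys, and call the other $k-2$ zero-mean arms *fillers*. Let $m=\lceil(T/K)^{2/3}\rceil$. Scores are $\hat\mu_i(n)+2A/\sqrt n$, with three exceptions.

- At count 1, a filler $i$ has score $X_{i,1}-A-2$.
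- At count 1, arm 0 has score $x=X_{0,1}-u$, where $u$ is uniform on $[0,2]$.
- With probability $\frac12$, one uniformly random key $j$ is *marked*. At count $m+1$ its score is $\hat\mu_j(m+1)-2A/\sqrt{m+1}$.

Every such human is $3A$-regular. With probability at least $1/4$, all arms satisfy (1) and $X_{0,1}\in[0,1]$. Fix such a table. Then fillers start at score at most $-2$, the marked score is at most $-A/\sqrt{m+1}$, and all nonexceptional scores are positive. Also, $x$ has density $\frac12$ on $[-1,0]$.

The reference rule is the human with no mark and $x=-\frac12$. Every menu contains an arm that is neither a filler nor arm 0, so she never pulls a filler or arm 0. Presenting the fillers with $\{0,1\}$ makes her pull arm 1.

A human with no mark and $x\in[-1,0)$ is closed. This has probability $1/4$. A human with mark $j$ and $x\in(-1/\sqrt{m+1},0)$ is $j$-open. Indeed, presenting the fillers with $\{0,j\}$ makes her pull $j$ exactly $m$ times and arm 0 from then on. Lemma 6 with $p=1/(4\sqrt{m+1})$ gives the claim.

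**(b)** Let $b=6\sqrt{\ln\ln T}$, $\eta=(\ln T)^{-2}$ and $m=\lceil T^{2/3}\rceil$. Draw $\beta=\alpha\sqrt{\ln T}$ uniformly from $[b,b+\eta]$, so that $s_i(n)=\hat\mu_i(n)+\beta/\sqrt n$. Arm 2 is the only key. Consider three independent events.

- $H_1$: We have $|\hat\mu_i(n)-\mu_i|\le b/(2\sqrt n)$ for $i=1$, $n\le T$, and for $i=2$, $n\le m$. In addition, at $\beta=b$, we have $|s_1(n)-s_2(r)|>\eta$ for all $n\le T$ and $r\le64b^2$.
- $H_2$: $X_{2,m+1}+\dots+X_{2,2m}\le-4b\sqrt m$.
- $H_3$: $X_{0,1}\in[-b-\eta,-b-\eta/2]$, and $X_{0,2}+\dots+X_{0,n}\ge0$ for all $n\ge2$.

The maximal inequality on dyadic blocks shows that the first condition of $H_1$ fails with probability $O(e^{-b^2/16}\ln T)=o(1)$. When arm 1 satisfies it, the scores $s_1(n)$ with $n>\ln T$ lie in an interval of length $2b/\sqrt{\ln T}$. So the $\eta$-neighborhood of all its scores has measure $O(b/\sqrt{\ln T})$. Each $s_2(r)$ with $r\le64b^2$ is independent of arm 1 and has density at most $8b$. A union bound now gives $P(H_1)\to1$.

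Gaussian estimates give $P(H_2),P(H_3)\ge(\ln T)^{-C}$. For $H_3$ we also use that a walk with positive drift stays nonnegative with positive probability. Therefore, with probability at least $(\ln T)^{-C}$, all three events hold and arm 2 satisfies (1).

Fix such a table. For large $T$ and every $\beta\in[b,b+\eta]$:

1. $s_1(n)\ge\frac12$ for all $n$, and $s_2(r)>0$ for $r\le m$.
2. $|s_2(r)|\le(A+b+1)/\sqrt m<\eta/4$ for $r>m$.
3. No comparison between arms 1 and 2 depends on $\beta$. For $r\le64b^2$ this follows from the margin in $H_1$. For larger $r$, we have $s_2(r)<\frac14$.
4. $s_2(2m)\le\dfrac{b\sqrt m/2-4b\sqrt m}{2m}+\dfrac{b+1}{\sqrt{2m}}<-\dfrac1{\sqrt m}$.
5. $s_0(n)\ge(b\sqrt n-b-1)/n>0$ for $2\le n\le T$.

The reference rule ranks arm 0 last and compares arms 1 and 2 as in item 3. The first score of arm 0 is $x=X_{0,1}+\beta$. It is uniform on an interval of length $\eta$ that contains $[-\eta/2,0]$.

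If $x\in[-\eta/2,-\eta/4]$, the human is closed by items 1–3. If $x\in(-1/\sqrt m,0)$, she follows the reference rule while $n_2\le m$. By items 4 and 5, repeating the menu $\{0,2\}$ makes her pull arm 0 in all but at most $2m$ rounds, so she is 2-open. Lemma 6 with $K=1$ and $p=1/\sqrt m$ gives a loss of at least $cT^{2/3}$ on every such table. ∎

Finally, Theorem 2 depends on an arm's score changing only when that arm is pulled. If scores also drift with the clock, the designer can face deadlines that no learner can meet. The proof is in the Appendix.

**Proposition 2.** *Let $N=3$ and $k=2$. Suppose the human uses $\hat\mu_i(n_i)+\alpha\sqrt{\ln t/n_i}$, where $t$ also counts the three initial pulls and $\alpha=1/\sqrt{\ln(T+3)}$ is known. Every algorithm has excess regret $\Omega(T/\sqrt{\ln T})$ on some instance.*

## 5 Further results

### 5.1 Varying number of arms presented

In the simulations of [IPYC], regret with a myopic human grows with $k$. This remains true under optimal menus. However, the optimal slope is never worse than the cost of deleting $k-1$ arms uniformly at random.

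**Corollary 1.** *The slope $\rho_k$ is nondecreasing in $k$. It is positive and strictly increasing if $\mu_0>\mu_1$. Moreover,*
$$\rho_k\le\sum_{r=0}^{k-2}(\mu_r-\mu_{r+1})\frac{\binom{k-1}{r+1}}{\binom N{r+1}}\le\frac{k-1}{N}\,\Delta_{k-1}.$$

*Proof.* We have $a>r$ exactly when arms $0,\dots,r$ are all locked. So
$$\rho_k=\sum_{r=0}^{k-2}(\mu_r-\mu_{r+1})\,P(\text{arms }0,\dots,r\text{ are locked}).$$
The locked set grows with $k$, which gives monotonicity. By (4), each floor has positive probability of lying in any interval below zero. Every ordering of the floors therefore has positive probability. Hence the term $r=0$ is positive and strictly increasing in $k$ when $\mu_0>\mu_1$.

For the bound, fix $r$ and replace each $L_i$ by $L_i-\mu_i+\mu_r$. This weakly lowers the floors of arms $0,\dots,r$ and weakly raises the others. If arms $0,\dots,r$ were all locked, they remain so. The new floors are i.i.d. and continuous, so these arms are now all locked with probability $\binom{k-1}{r+1}/\binom N{r+1}\le(k-1)/N$. ∎

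The algorithm alone has slope zero, and the myopic human alone has slope $\rho_N$. With a unique best arm and $1<k<N$, the optimal pair thus lies strictly between its two members. So with a myopic human, the absence of long-run complementarity is not caused by the choice of UCB.

For any regular human, the clairvoyant can reproduce her unaided play by always presenting her favorite arm. Blind therefore never does worse than the human alone by more than the bound of Theorem 2, however much private data she has.

### 5.2 Varying reward distribution

The characterization of the optimal slope does not need Gaussian rewards. The next theorem covers, for example, Bernoulli arms with means bounded away from 0 and 1.

**Theorem 4.** *Suppose the human is myopic and each arm has an unknown 1-sub-Gaussian distribution with variance at least $v>0$. Define $\rho_k$ from (4) as before. Every way of choosing menus has regret at least $\rho_kT-C\sqrt{kT\ln T}$. Informed$(\infty)$ has regret at most*
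$$\rho_kT+C_v(k+\sqrt N)\sqrt{T\ln T}.$$

*Proof.* Lemmas 1, 2 and 5, and the case $m=\infty$ of Lemma 4, do not use Gaussian rewards. So it remains only to count probes.

There is a $\kappa\in(0,1)$, depending only on $v$, such that $P(X_{i,1}\le\mu_i-\kappa)\ge\kappa$ for all $i$. To see this, let $Y=X_{i,1}-\mu_i$. Hölder's inequality gives
$$\mathbb E[Y_-]=\tfrac12\mathbb E|Y|\ge\frac{v^{3/2}}{2\sqrt{\mathbb E Y^4}}.$$
The second and fourth moments of $Y$ are bounded, so the Paley–Zygmund inequality applies to $Y_-$.

Let $W_j$ be the event that fewer than $q$ arms $l>j$ have $X_{l,1}\le\mu_l-\kappa$. It is independent of arm $j$, and
$$\sum_jP(W_j)\le\sum_{r\ge0}P(\mathrm{Bin}(r,\kappa)<q)=q/\kappa.$$
Outside $W_j$, we have $d\le\mu_j-\kappa$ from the first round onward. By (5), on $G$ arm $j$ is then probed only at counts $n\le9A^2/\kappa^2$. On $W_j\cap G$, a probe at count $n\ge2$ still requires $F_{j,n}$. Hence
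$$\mathbb E[Q\mathbb 1_G]\le C_vNA^2+\sum_jP(W_j)\sum_{n=2}^TP(F_{j,n})\le C_v\big(NA^2+kA\sqrt T\big).$$
If $NA^2\le T$, then $NA^2\le A\sqrt{NT}$, and Lemma 4 gives the result. Otherwise $A\sqrt{NT}\ge T$, and the result is trivial. ∎

## 6 Conclusion and future directions

A human who chooses among $k$ arms eventually refuses the $k-1$ arms whose scores can fall lowest. No designer can overcome these refusals, and keeping the rejected arms on the menu recovers almost everything else. The remaining cost grows like $\sqrt T$ for a human known to be myopic, and like $T^{2/3}$ for an unknown one.

Several questions remain. We have not determined the optimal excess regret for a known human who is not myopic, or the dependence on $N$ when $k$ is close to $N$. We do not know whether the factor $k$ in Theorem 4 is necessary. Lemma 3 uses the independence of a Gaussian sample mean from its residuals, so extending Theorem 2 to other distributions needs another argument. Finally, Proposition 2 shows that scores which drift with the clock call for a weaker benchmark, and it would be useful to find the strongest attainable one.

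## References

[IPYC] "I pick you choose": Joint human-algorithm decision making in multi-armed bandits. Manuscript.

A. Agarwal and W. Brown. Diversified recommendations for agents with adaptive preferences. *NeurIPS*, 2022.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

J. Baek, A. Dinev, and T. Lykouris. Optimal exploration of new products under assortment decisions. arXiv:2604.18800, 2026.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.

G. Bansal et al. Does the whole exceed its parts? The effect of AI explanations on complementary team performance. *CHI*, 2021.

M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

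V. Bengs and E. Hüllermeier. Preselection bandits. *ICML*, 2020.

L. Chan, D. Hadfield-Menell, S. Srinivasa, and A. Dragan. The assistive multi-armed bandit. *HRI*, 2019.

K. Donahue, S. Gollapudi, and K. Kollias. When are two lists better than one? Benefits and harms in joint decision-making. *AAAI*, 2024.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

N. Immorlica, J. Mao, A. Slivkins, and Z. S. Wu. Incentivizing exploration with selective data disclosure. arXiv:1811.06026, 2018.

R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

D. Knuth. *The Art of Computer Programming*, Vol. 3, 2nd ed. Addison-Wesley, 1998.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.

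K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.

## A Supplementary proofs

We use the following classical results of Sparre Andersen and Spitzer (Feller, 1971, Sections XII.7 and XVIII.5). For a random walk $S_n$ with i.i.d. increments and $0<u<1$,
$$1+\sum_{n\ge1}u^nP(S_1>0,\dots,S_n>0)=\exp\Big(\sum_{n\ge1}\frac{u^n}{n}P(S_n>0)\Big).\tag{6}$$
The same identity holds with every "$>$" replaced by "$\ge$". For standard normal increments, the time $\tau=\min\{n\ge1:S_n\le0\}$ satisfies
$$P(\tau>m)=\binom{2m}{m}4^{-m}\ge\frac1{2\sqrt m},\qquad\mathbb E[-S_\tau]=\frac1{\sqrt2}.\tag{7}$$

**Proof of Lemma 5.** Apply (6) to the increments $X_{i,n}-x$. Multiply by $1-u=\exp(-\sum_nu^n/n)$ and let $u\uparrow1$. This gives (4).

For the second claim, let $p_n$ be the probability to be bounded. We may assume $\delta\le1$. Put $\ell=\min(n,\lfloor\delta^{-2}\rfloor)$, so that $\delta\le\ell^{-1/2}$. The Berry–Esseen theorem gives
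$$P(\hat\mu_i(r)\ge\mu_i-\delta)\le\tfrac12+C_v\big(\sqrt{r/\ell}+r^{-1/2}\big).$$
Apply the weak form of (6) to the increments $X_{i,r}-\mu_i+\delta$, with $u=e^{-1/\ell}$. The exponent on the right is at most
$$\frac12\ln\frac1{1-u}+C_v\Big(\ell^{-1/2}\sum_{r\ge1}u^rr^{-1/2}+\sum_{r\ge1}r^{-3/2}\Big)\le\frac12\ln(2\ell)+C_v.$$
The left side is at least $\ell p_\ell/e$, since $p_r$ is nonincreasing in $r$. Therefore $p_n\le p_\ell\le C_v/\sqrt\ell\le C_v(\delta+n^{-1/2})$. ∎

**Proof of Proposition 1.** *(a)* Give one uniformly random arm the mean $\epsilon=c\sqrt{N/T}$, and give the others mean zero. The good arm has floor above $-1$ with probability bounded below by an absolute constant. If $N\ge Ck$, then independently, with probability at least $\frac12$, at least $q$ other arms have first reward below $-1$. Presenting those arms with the good arm makes the human pull it in every round. So $\mathbb E[\mathrm{OPT}]\ge p\epsilon T$ for an absolute constant $p>0$.

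The algorithm and the myopic human together form an ordinary bandit algorithm, so the standard comparison applies (Lattimore and Szepesvári, 2020, Chapter 15). Let $\mathbb E_0$ refer to the instance with all means zero, and let $n_i$ be the final count. The divergence from that instance to the one with good arm $i$ is $\epsilon^2\mathbb E_0[n_i]/2$. By Pinsker's and Jensen's inequalities, the expected number of rounds in which the good arm is pulled is at most
$$\frac TN+\frac{T\epsilon}{2}\sqrt{1+T/N}\le T\Big(\frac1N+c\Big).$$
For small $c$ and large $C$, the average excess regret is at least $p\epsilon T/2$.

*(b)* Let $m$ be the least integer with $\sqrt m>16+4\alpha'\sqrt{\ln(T+3)}$, so $m=O(\ln T)$. Let $S_n$ be the partial sums of the rewards of arm 2. Consider four independent events.

1. $X_{0,1}\in(-1/\sqrt m,0)$, and $\hat\mu_0(n)>0$ for all $n\ge2$.
2. $L_1>\frac14$.
3. $S_1,\dots,S_m>0$, and $S_m\le4\sqrt m$.
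4. $S_{2m}-S_m\le-6\sqrt m$.

The first has probability at least $c/\sqrt m$, and the second and fourth have probability at least $c$. For the third, optional stopping and (7) give
$$\mathbb E[S_m;\tau>m]=\mathbb E[-S_\tau;\tau\le m]\le1/\sqrt2.$$
By Markov's inequality and (7), its probability is at least $\big(\frac12-\frac1{4\sqrt2}\big)/\sqrt m$. So all four hold with probability at least $c/m$.

On their intersection, $\hat\mu_2(2m)\le-1/\sqrt m<X_{0,1}$. Repeating the menu $\{0,2\}$ therefore gives $\mathrm{OPT}\ge T-2m$.

Now consider UCB. At count $m$, both the score and the UCB index of arm 2 are below $\frac14$, and hence below those of arm 1. If arm 2 is presented at that count, then so is arm 1, and the human pulls arm 1. Thus $n_2$ never exceeds $m$. Arm 0 always has the only negative score and is never pulled, so $V\le T/2$. The excess regret is at least $(c/m)(T/2-2m)=\Omega(T/\ln T)$. ∎

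**Proof of Proposition 2.** One arm $w$ has mean zero. The other two have means $1$ and $\frac12$, in either order, and we write $g$ for the better one. The first menu is shown at $t=4$, and every exploration bonus lies in $[0,1]$.

Consider the event that $y=X_{w,1}\in[-5,-4]$ and the other two first rewards lie in $[0,1]$. On this box, the joint density is bounded below under both instances. The arm pulled at $t=4$ depends only on these three rewards and the algorithm's randomness. So in one of the two instances, with probability at least $c$, the event holds and $g$ is not pulled at $t=4$.

Given the first rewards, with probability at least $c\alpha$ we have
$$\alpha(1-2^{-1/2})\sqrt{\ln5}<\hat\mu_g(2)-y<\alpha(1-2^{-1/2})\sqrt{\ln6},$$
while every empirical mean other than $y$ and $\hat\mu_g(2)$ exceeds $-1$. Indeed, the display confines $X_{g,2}$ to an interval of length at least $c\alpha$ within a fixed bounded range. The other conditions ask three walks with positive drift, started in a bounded range, to be positive at all later steps.

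At count 2, arm $g$ then has score below $-1$. It can beat only arm $w$ at count 1, and it does so exactly when $t\le5$. Repeating the menu $\{g,w\}$ makes the human pull $g$ at $t=4$, at $t=5$, and ever after. So $\mathrm{OPT}=T$.

Under the algorithm, $g$ cannot be presented at count 2 before $t=6$, so it is pulled in at most one round. Hence $V\le1+T/2$, and the excess regret is at least $c\alpha(T/2-1)$. ∎
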